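\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\LARGE \bf Universality of extremals and infinite geodesics\\
in step 3 sub-Riemannian problems\\ of large rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the sub-Riemannian time-optimal problem on free Carnot groups of step 3 with an unrestricted number of generators.

We characterize the arcs obtained by projecting optimal trajectories to some of the horizontal coordinates. Up to a change of parameter, they are exactly the projections of trajectories of polynomial vector fields. Each such arc is even the projection of a segment of a trajectory that is optimal on the whole time axis, in a group whose rank depends on the arc. In step 2 only straight lines are optimal for all time.

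We also show that every polynomial flow on a sphere is realized by normal extremals of step 3. In one fixed step 3 group, the first components of normal extremal controls approximate, uniformly on $\R$, every uniformly continuous function with values in $[-1,1]$.
\end{abstract}

\section{Introduction}

We study left-invariant time-optimal problems on free Carnot groups with controls in the Euclidean ball. Yu.~Sachkov \cite{sachkov} proved that in step 2 and rank 3 normal extremal controls are constant or periodic. He recalled that step 3 and rank 2 add only asymptotically constant controls, and asked for a similar characterization of optimal controls in step 3 and rank $\ge 3$, and in higher steps.

We give a characterization for step 3, with all ranks taken together, up to projection and change of time (Th.~\ref{th:main}). The projections of optimal trajectories are precisely the arcs generated by polynomial differential equations. Normal extremals of higher steps give no other arcs. Moreover, no arc is lost if we require the trajectory to extend to one that is optimal for all time. So infinite geodesics, which are straight lines in step 2, can in step 3 follow any finite piece of any polynomial dynamical system.

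The proof has two parts. First we construct extremals with prescribed dynamics. This already shows that in step 3 and large fixed rank there is no short list of types of extremal controls (Ths.~\ref{th:flow} and~\ref{th:dense}). Then we make extremals optimal (Th.~\ref{th:line}): we add new coordinates in which the trajectory traces finitely many large Euler solitons, and prove that any shortcut in the old coordinates costs more in the new ones than it saves.

\section{Problem statement}

Let $L$ be the free-nilpotent Lie algebra of step $s$ with generators $X_1,\dots,X_k$, and let $G_{k,s}$ be its connected simply connected Lie group. The problem is
\begin{align}
&\dot q=\sum_{i=1}^k u_iX_i,\qquad q\in G_{k,s},\qquad u_1^2+\dots+u_k^2\le 1, \label{p1}\\
&q(0)=q_0,\qquad q(t_1)=q_1,\qquad t_1\to\min. \label{p2}
\end{align}
Its optimal trajectories are the length minimizers of unit speed. A trajectory defined on $\R$ and optimal on every segment is an \emph{infinite geodesic}.

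Let $x=(x_1,\dots,x_k)$ be the horizontal coordinates on $G_{k,s}$, so that $\dot x=u$. Every Lipschitz curve in $\R^k$ lifts to a horizontal curve of the same length. The \emph{projection} of a trajectory to $\R^m$, $m\le k$, is the curve $(x_1,\dots,x_m)$.

An \emph{arc} is a $C^1$ map of a nondegenerate compact segment to $\R^m$, taken up to $C^1$ changes of parameter with positive derivative. We call it \emph{Noetherian} if one of its parametrizations consists of the first $m$ components of a solution to a system
\begin{equation}\label{ode}
\dot p=f(p),\qquad p\in\R^n,\qquad f \text{ polynomial}.
\end{equation}

In the case $s=2$ the normal extremal controls are quasiperiodic, and all infinite geodesics are straight lines \cite{hld}. E.~Hakavuori \cite{hak} extended the second fact to strictly convex norms.

In the case $s=3$, $k=2$ the extremal trajectories project to Euler elasticae \cite{dido}, and the infinite geodesics project to lines and Euler solitons \cite{engel,cartan}. Other families of infinite geodesics were found by A.~Bravo-Doddoli \cite{bravo}. E.~Hakavuori and E.~Le~Donne \cite{hld} proved that in any step the curve $x(t)$ of an infinite geodesic stays at a bounded distance from a hyperplane if $k\ge2$. Nonintegrability in steps $3$ and higher was studied in \cite{mss,bbkm,ls}.

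Two results close to ours fix the rank and let the step grow. Trajectories of \eqref{ode} lift to abnormal curves \cite{hakode}, with no claim of optimality, and arbitrary curves are approximated by projections of minimizers \cite{ldz}. We fix $s=3$ and let the rank grow.

The boundary conditions \eqref{p2} will be used through the following standard fact. A 1-form $\omega=\sum\omega_i\,dx_i$ on $\R^k$ is called \emph{admissible} if the $\omega_i$ are polynomials of degree $\le2$.

\begin{lemma}\label{lem:forms}
If two horizontal curves in $G_{k,3}$ have the same endpoints, then every admissible form has the same integral along them.
\end{lemma}
\begin{proof}
The fields $\partial/\partial x_i+\omega_i(x)\,\partial/\partial\alpha$ on $\R^k\times\R$ generate a nilpotent Lie algebra of step $\le3$ consisting of complete fields. So they define an action of $G_{k,3}$, and the increment $\int\omega$ of $\alpha$ is determined by the endpoints in the group.
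\end{proof}

\section{Quadratic systems and sums of squares}

A vector field $B$ on $\R^d$ is \emph{conservative} if its components are quadratic forms and $\langle B(w),w\rangle\equiv0$. T.~Tao \cite{tao} used such fields to study universality of the Euler equations. The next reduction is due to F.~Torres de Lizaur \cite{tdl}; we include a short proof.

\begin{lemma}\label{lem:quad}
Let $g$ be a polynomial field of degree $<D$ on $\R^n$, tangent to a sphere $S=\{|p|=R\}$, and let $d=(n+1)^D$. There exist a conservative field $B$ on $\R^d$ and a polynomial map $w\colon S\to\R^d$, $|w|\equiv1$, which sends trajectories of $g$ to trajectories of $B$, with the same time. Every polynomial of degree $\le D$ on $S$ is a linear function of $w$.
\end{lemma}
\begin{proof}
Put $w(p)=(1+R^2)^{-D/2}(1,p)^{\otimes D}$. The last claim is clear. On $S$ we have $g(p)=\Omega(p)p$, where $\Omega=(gp^T-pg^T)/R^2$ is skew-symmetric of degree $\le D$. By the Leibniz rule, $\dot w=\widehat\Omega(p)w$, where $\widehat\Omega$ is the sum of $D$ copies of $0\oplus\Omega$ acting on the separate tensor factors. Write the entries of $\widehat\Omega$ above the diagonal as linear functions of $w$. We get a linear map $\Theta\colon\R^d\to\operatorname{so}(d)$, and we set $B(w)=\Theta(w)w$.
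\end{proof}

\begin{lemma}\label{lem:arc}
Every Noetherian arc has a parametrization $c\colon[-1,1]\to\R^m$ such that $c'=\ell w$, where $\ell$ is a linear map and $w\colon\R\to\R^d$ is a trajectory of a conservative field with $|w|\equiv1$.
\end{lemma}
\begin{proof}
Let the arc be given by a solution $p(\tau)$ of \eqref{ode}, and let $R>\max|p(\tau)|$. Put $p_0=\sqrt{R^2-|p|^2}>0$ and change the parameter by $d\sigma=d\tau/p_0$. Then
$$p'=p_0f(p),\qquad p_0'=-\langle p,f(p)\rangle .$$
This polynomial field is tangent to the sphere of radius $R$. Apply Lemma~\ref{lem:quad}; the components of $p'$ become linear functions of $w$. An affine change of $\sigma$ turns its segment into $[-1,1]$ and only multiplies $B$ and $\ell$ by a constant.
\end{proof}

For quartic forms we write $P_1\preceq P_2$ if $P_2-P_1$ is a sum of squares of quadratic forms.

\begin{lemma}\label{lem:sos}
For every quartic form $P$ on $\R^d$ there is $C>0$ such that $P\preceq C|w|^4$, with $d^2$ squares in the sum.
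\end{lemma}
\begin{proof}
Write $P=\langle T(w\otimes w),w\otimes w\rangle$ with $T$ symmetric. For $C>\|T\|$ we have $C|w|^4-P=|(C-T)^{1/2}(w\otimes w)|^2$.
\end{proof}

\section{Pontryagin maximum principle}

Let $h_i(\lambda)=\langle\lambda,X_i\rangle$, $h_{ij}=\{h_i,h_j\}$, $h_{lij}=\{h_l,h_{ij}\}$. By the maximum principle \cite{notes}, along an extremal every linear function $h$ on $L^*$ satisfies $\dot h=\sum u_i\{h_i,h\}$. For $s=3$ this vertical subsystem is
\begin{equation}\label{vert}
\dot h_i=-\sum_j u_jh_{ij},\qquad \dot h_{ij}=\sum_l u_lh_{lij},\qquad \dot h_{lij}=0 .
\end{equation}
In the normal case we normalize $H:=(h_1^2+\dots+h_k^2)^{1/2}=1$, and then $u_i=h_i$. The next lemma is known \cite{ty,lmopv}.

\begin{lemma}\label{lem:normal}
Every optimal trajectory in $G_{k,3}$ is normal.
\end{lemma}
\begin{proof}
After a rotation, the smallest subspace containing almost all values of $u$ is $\R^{k'}\subset\R^k$. If $k'=1$, the trajectory is a line. Otherwise, up to a left translation, it lies in the subgroup $G_{k',3}$ and is optimal there. Suppose that it is not normal in this subgroup. By the Goh condition \cite[Ch.~12]{abb}, it has a nonzero extremal lift with $h_i\equiv h_{ij}\equiv0$. Then \eqref{vert} gives $\sum_l u_lh_{lij}=0$. Since the values of $u$ span $\R^{k'}$, all the constants $h_{lij}$ vanish, a contradiction. Finally, pull the normal covector back by the homomorphism that kills $X_i$, $i>k'$.
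\end{proof}

We will construct extremals from Lagrangians, as is usual for magnetic flows; compare \cite{blp}.

\begin{lemma}\label{lem:magn}
Let $\omega$ be admissible, and let $x(t)$ solve the Euler--Lagrange equation of
\begin{equation}\label{lagr}
\mathcal L=|\dot x|^2-2\omega(\dot x).
\end{equation}
Then $|\dot x|$ is constant. If $|\dot x|=1$, then
\begin{equation}\label{lift}
h_i=\dot x_i,\qquad h_{ij}=(\partial_i\omega_j-\partial_j\omega_i)(x),\qquad h_{lij}=\partial_l(\partial_i\omega_j-\partial_j\omega_i)
\end{equation}
is a normal solution of \eqref{vert} with the control $u=\dot x$.
\end{lemma}
\begin{proof}
The numbers \eqref{lift} satisfy skew-symmetry and the Jacobi identity, so they define a point of $L^*$. The Euler--Lagrange equation is $\ddot x_i=-\sum_jh_{ij}\dot x_j$. It preserves $|\dot x|$ and coincides with the first equation in \eqref{vert}. The other two follow from the chain rule.
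\end{proof}

From now on we split the coordinates as $x=(y,\xi)$ and take
\begin{equation}\label{omega}
\omega=\langle F(\xi),dy\rangle+\langle A(\xi),d\xi\rangle,
\end{equation}
where $F$ and $A$ are polynomial maps of degree $\le2$. Then
\begin{equation}\label{mane}
\mathcal L=|\dot y-F(\xi)|^2+|\dot\xi-A(\xi)|^2-W(\xi),\qquad W=|F|^2+|A|^2 .
\end{equation}
The square of a quantity that vanishes along a curve does not contribute to the first variation at this curve. This is R.~Ma\~n\'e's way of embedding a flow in a Lagrangian system \cite{mane}. Our additional task is to control the potential $W$.

\section{Extremals in the case $s=3$}

\begin{lemma}\label{lem:real}
Let $B$ be a conservative field on $\R^d$, let $\ell\colon\R^d\to\R^m$ be linear, and let $0<r<1$, $k=m+d^2+d+3$, $s=3$. There is a polynomial map $\R^d\to L^*$ which sends every trajectory of $B$ with $|w|\equiv|\ell w|\equiv1$ to a normal solution of \eqref{vert} with $(u_1,\dots,u_m)=r\ell w$.
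\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sos}, $|B|^2+|\widetilde B|^2=C|w|^4$ for a quadratic map $\widetilde B$ with $d^2$ components. Put $\xi=\beta w$, $A=\beta B(w)$, and
$$F=\Big(r\ell w,\ \ b(1-|\ell w|^2)+\frac{r^2}{2b},\ \ \beta\widetilde B(w),\ \ \beta\sqrt C\,(2-|w|^2),\ \ b_0\Big),$$
with positive constants $\beta,b,b_0$. Then $W=\phi_1(|\ell w|^2)+\phi_2(|w|^2)+b_0^2$, where
$$\phi_1(\rho)=r^2\rho+\Big(b(1-\rho)+\frac{r^2}{2b}\Big)^2,\qquad \phi_2(\rho)=C\beta^2\big(\rho^2+(2-\rho)^2\big).$$
We have $\phi_1'(1)=\phi_2'(1)=0$. So on the set $\{|w|=|\ell w|=1\}$,
$$dW=0,\qquad W=r^2+\frac{r^4}{4b^2}+2C\beta^2+b_0^2 .$$
Choose $b$ large, $\beta$ small, and then $b_0$, so that this value is $1$. For a trajectory in this set we have $\dot\xi=A(\xi)$. Define $y$ by $\dot y=F(\xi)$. By \eqref{mane}, the curve $x=(y,\xi)$ solves the Euler--Lagrange equation, and $|\dot x|^2=W=1$. Now \eqref{lift}, with $\dot x=(F,A)$, is the required map.
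\end{proof}

\begin{theorem}\label{th:flow}
Let $g$ be a polynomial vector field tangent to the unit sphere $S^{m-1}$, and let $0<r<1$. For $s=3$ and some $k$ depending only on $m$ and $\deg g$, there is a polynomial embedding of $S^{m-1}$ in $\{H=1\}\subset L^*$ which conjugates the flow of $g$ to the normal vertical flow on its image. The control corresponding to a trajectory $p(t)$ satisfies $(u_1,\dots,u_m)=rp(t)$ for all $t\in\R$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:quad}, and then Lemma~\ref{lem:real} with $\ell w(p)=p$. The composite map is an embedding because $(h_1,\dots,h_m)=rp$.
\end{proof}

In particular, this applies to the Turing complete polynomial field on a sphere constructed in \cite{cmp}.

\begin{corollary}
On any closed manifold $V$, the fields smoothly conjugate to the restriction of a normal vertical subsystem of step $3$ (of some rank) to an invariant submanifold are $C^\infty$-dense among all vector fields.
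\end{corollary}
\begin{proof}
By the Nash--Tognoli theorem and stereographic projection, we may assume that $V$ is a nonsingular real algebraic variety lying on a unit sphere. The orthogonal projector onto $T_pV$ is a regular map, so it equals $P(p)/P_0(p)$, with $P$, $P_0$ polynomial and $P_0\ne0$ on $V$ \cite{bcr}. Given a field $Y$, approximate $Y/P_0$ by a polynomial map $f$. Then $g=Pf$ is tangent to $V$ and close to $Y$. The field $(gp^T-pg^T)p$ is tangent to the sphere and equals $g$ on $V$. Apply Th.~\ref{th:flow} to it.
\end{proof}

The next theorem concerns a single group. It is in the spirit of the universal differential equations of \cite{rubel,bp}.

\begin{theorem}\label{th:dense}
There exists $k$ with the following property. For every uniformly continuous $v\colon\R\to[-1,1]$ and every $\eps_0>0$, some normal extremal control on $G_{k,3}$ satisfies $\sup_{\R}|u_1-v|<\eps_0$.
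\end{theorem}
\begin{proof}
1. Smale's horseshoe is a diffeomorphism of $S^2$, isotopic to the identity, with an invariant set conjugate to the two-sided shift on two symbols. This set persists under $C^1$-small perturbations \cite{kh}. Write the diffeomorphism as the period map of a system
\begin{equation}\label{horse}
\dot\varphi=1,\qquad \dot p=a(\varphi,p)\times p,\qquad (\varphi,p)\in S^1\times S^2 .
\end{equation}
By approximation, we may take $a$ polynomial in $\cos\varphi,\sin\varphi,p$. The two constant sequences give two disjoint closed orbits. Fix a polynomial $\psi$ in the same variables whose means over these orbits are $1$ and $-1$.

For every $\eps>0$ there is an integer $J$ such that, for any numbers $g_i\in[-1,1]$, $i\in\mathbb Z$, the means of $\psi$ along some trajectory over the segments $[2\pi Ji,2\pi J(i+1)]$ are within $\eps$ of $g_i$. Indeed, code the $i$-th block of $J$ periods by a run of the first symbol, of relative length closest to $(1+g_i)/2$, followed by a run of the second. By continuity of the coding, there is $J_0=J_0(\eps)$ such that the mean over a period is within $\eps/2$ of $\pm1$ whenever the symbols are constant within distance $J_0$. So the error is at most $\eps/2+O(J_0/J)$.

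2. We may assume that $\sup|v|<1$. Then $v/\sqrt{1-v^2}=Kg$, where $K>0$, $|g|\le1$, and $g$ is uniformly continuous. Put
$$(Tf)(t)=\int_0^\infty\kappa e^{-\kappa\tau}f(t-\tau)\,d\tau,$$
and fix $\kappa$ so large that $|Tg-g|\le\eps$. Multiply the field \eqref{horse} by a large number $\nu$. By item 1, for some trajectory the function $f=\psi-g$ has mean at most $\eps$ in modulus on each segment of a grid of mesh $2\pi J/\nu$. Hence $f=f_1+\dot f_2$ with $|f_1|\le\eps$ and $f_2=O(J/\nu)$. Since $|T\dot f_2|\le2\kappa\sup|f_2|$, we get $|T\psi-g|\le3\eps$ for large $\nu$.

3. The function $\vartheta=\arctan(K\,T\psi)$ satisfies $|\sin\vartheta-v|\le3K\eps$ and
$$\dot\vartheta=\kappa\,(K\psi\cos^2\vartheta-\sin\vartheta\cos\vartheta).$$
So $(\sin\vartheta,\cos\vartheta,\cos\varphi,\sin\varphi,p)$ is a trajectory of a polynomial field on $\R^7$, tangent to the spheres centered at $0$, whose degree is bounded independently of $\nu,\kappa,K$. Apply Lemma~\ref{lem:quad}, and then Lemma~\ref{lem:real} with $\ell w=(\sin\vartheta,\cos\vartheta)$. We get $u_1=r\sin\vartheta$ in a fixed rank. It remains to take $\eps$ small and $r$ close to $1$.
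\end{proof}

The extremals of this section are optimal on short segments, as all normal extremals are. We now turn to optimality for all time.

\section{Infinite geodesics in the case $s=3$}

In this section we use the form \eqref{omega} under the following assumptions.
\begin{itemize}
\item[(H1)] The components of $A$ are quadratic forms, and $|F|^2$ has a nondegenerate local maximum at $\xi=0$.
\item[(H2)] The curve $x=(y,\xi)$ solves the Euler--Lagrange equation of \eqref{lagr} on $\R$, with $\dot y=F(\xi)$, $\xi\in H^1(\R)$, and $\dot\xi(t)\to0$ as $t\to\pm\infty$.
\end{itemize}
Write $F=e+F_1+F_2$, with $F_i$ homogeneous of degree $i$. By (H1), $\langle e,F_1\rangle=0$ and the quadratic form $P=-|F_1|^2-2\langle e,F_2\rangle$ is positive definite. In particular, $e\ne0$.

Below, integrals are taken over $\R$ and $\|\cdot\|$ is the $L^2$ norm. We identify a curve $\tilde x=(\tilde y,\tilde\xi)$ with the pair $(\tilde v,\tilde\xi)$, where $\tilde v=\dot{\tilde y}-e$, and let this pair range over the Hilbert space $\mathcal H=L^2\times H^1$. The functionals
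\begin{align*}
E(\tilde x)&=\|\tilde v\|^2+\|\dot{\tilde\xi}\|^2,\\
\Phi(\tilde x)&=\int\big(\langle F(\tilde\xi)-e,\,e+\tilde v\rangle+\langle A(\tilde\xi),\dot{\tilde\xi}\rangle\big)\,dt,\\
\Psi(\tilde x)&=\int|\tilde\xi|^2\langle e,\,e+\tilde v\rangle\,dt
\end{align*}
are continuous polynomials on $\mathcal H$, invariant under shifts of time. The last two are integrals of the admissible forms $\omega-\langle e,dy\rangle$ and $|\xi|^2\langle e,dy\rangle$.

Put $Z(t)=2\sech t$. Let $a_0=0$, let $a_1,a_2,\dots$ be all nonzero rationals, and let
$$z_j(t)=Z(t-a_j).$$
The functions $z_j^2$, $j\ge1$, span a dense subspace of $L^2(\R)$. Indeed, a function orthogonal to all of them has zero convolution with $Z^2$, and the Fourier transform of $Z^2$ has no zeros.

The first lemma says that every shortcut of $x$ is detected by finitely many moments of its velocity.

\begin{lemma}\label{lem:moments}
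Under {\rm(H1), (H2)} there exists $N\ge1$ such that every $\tilde x\in\mathcal H$ with $\Phi(\tilde x)=\Phi(x)$ and $\Psi(\tilde x)=\Psi(x)$ satisfies
$$E(\tilde x)-E(x)\ge-N\sum_{j=1}^N\Big|\int z_j^2\,(\dot{\tilde x}-\dot x)\,dt\Big|^2 .$$
\end{lemma}
\begin{proof}
Suppose that for each $N$ the inequality fails for some $x^N=(v^N,\xi^N)$ satisfying the two constraints.

1. We show that $x^N\to x$ in $\mathcal H$. We have $0\le E(x^N)<E(x)$, so $\int z_j^2(\dot x^N-\dot x)\,dt\to0$ for each $j\ge1$. Therefore $(v^N,\dot\xi^N)\to(v,\dot\xi)$ weakly in $L^2$. The norms of these functions do not exceed the norm of the limit, so the convergence is strong.

For $f\in H^1(\R)$ we have $\|f\|_\infty^2\le\|f\|\,\|\dot f\|$, whence
\begin{equation}\label{gn}
\|f\|_{L^4}^2\le\|f\|^{3/2}\|\dot f\|^{1/2}.
\end{equation}
The second constraint reads
\begin{equation}\label{mass}
|e|^2\|\xi^N\|^2+\int|\xi^N|^2\langle e,v^N\rangle\,dt=\Psi(x).
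\end{equation}
By \eqref{gn} the integral is $O(\|\xi^N\|^{3/2})$, so $\|\xi^N\|$ is bounded. Applying \eqref{gn} to $\xi^N-\xi$, we see that $\xi^N\to\xi$ in $L^4$, and hence weakly in $L^2$. Now \eqref{mass} gives $\|\xi^N\|\to\|\xi\|$. Thus $\xi^N\to\xi$ in $H^1$.

2. The integrand of $E-2\Phi$ is $\mathcal L+|e|^2$. Smooth compactly supported variations of $(y,\xi)$ are dense in $\mathcal H$, so $x$ is a critical point of $E-2\Phi$. This functional is the sum of the quadratic form
$$\mathcal Q_0(\tilde x)=\int\big(|\tilde v-F_1(\tilde\xi)|^2+|\dot{\tilde\xi}|^2+P(\tilde\xi)\big)\,dt,$$
which is equivalent to the squared norm of $\mathcal H$, and the cubic form
$$-2\int\big(\langle F_2(\tilde\xi),\tilde v\rangle+\langle A(\tilde\xi),\dot{\tilde\xi}\rangle\big)\,dt .$$
So the quadratic term of its Taylor expansion at $x$ is $\mathcal Q_0+\mathcal Q_1$, where $\mathcal Q_1(\hat x)$ is a finite sum of integrals $\int b(t)\,\hat\xi_i\,\hat f\,dt$. Here $\hat f$ is a component of $\hat v$, $\hat\xi$ or $\dot{\hat\xi}$, and $b$ is continuous and tends to $0$ at infinity. Multiplication by $b$ is compact from $H^1$ to $L^2$. Hence $\mathcal Q_1$ tends to $0$ on weakly null sequences.

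Put $\hat x^N=(x^N-x)/\|x^N-x\|_{\mathcal H}=(\hat v^N,\hat\xi^N)$. By item 1 and the first constraint,
$$(\mathcal Q_0+\mathcal Q_1)(\hat x^N)+o(1)<-N\sum_{j=1}^N\Big|\int z_j^2\,(\hat v^N,\dot{\hat\xi}^N)\,dt\Big|^2 .$$
The left-hand side is bounded, so each moment on the right tends to $0$. Therefore $\hat x^N\to0$ weakly in $\mathcal H$. But then the left-hand side is positive for large $N$, a contradiction.
\end{proof}

The \emph{Euler soliton} is the plane curve $(z,\theta)$ with $z=Z$, $\dot\theta=1-Z^2/2$. It has unit speed, and
\begin{equation}\label{sol}
\int z^2\,d\theta=-\frac83,\qquad \|\dot z\|^2+\|\dot\theta-1\|^2=8 .
\end{equation}
We need a quantitative form of its optimality. We deduce it from the stability of the ground state of the cubic Schr\"odinger equation on the line, due to T.~Cazenave and P.-L.~Lions \cite{cl} and M.~Weinstein \cite{wein}: there is $c_0>0$ such that every real $\zeta\in H^1(\R)$ with $\|\zeta\|^2=8$ satisfies
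\begin{equation}\label{nls}
\mathcal D(\zeta):=\int\Big(\dot\zeta^2-\frac{\zeta^4}{4}\Big)dt+\frac83\ \ge\ c_0\min\Big\{1,\ \inf_{\pm,\,\tau}\|\zeta\pm Z(\cdot-\tau)\|_{H^1}^2\Big\}.
\end{equation}

\begin{lemma}\label{lem:soliton}
Let $z\in H^1(\R)$, $v\in L^2(\R)$, and $\int z^2(1+v)\,dt=-8/3$. Then $\Delta:=\|\dot z\|^2+\|v\|^2-8\ge0$. If $\Delta$ is small enough, then
$$z=\pm Z(\cdot-\tau)+O(\sqrt\Delta)\quad\text{in }H^1$$
for some sign and some $\tau\in\R$. The constants are absolute.
\end{lemma}
\begin{proof}
Since $z\ne0$, we can write $z(t)=\mu\,\zeta(t/\mu^2)$ with $\mu>0$ and $\|\zeta\|^2=8$. Then
$$\|z\|^2=8\mu^4,\qquad \|\dot z\|=\|\dot\zeta\|,\qquad \int z^4dt=\mu^6\int\zeta^4dt .$$
Expand the inequality $\|v+z^2/(2\mu^3)\|^2\ge0$ and use $\int z^2v\,dt=-8\mu^4-8/3$. This gives
$$\Delta\ge\mathcal D(\zeta)+\Big(8\mu+\frac{8}{3\mu^3}-\frac{32}{3}\Big).$$
The bracket is convex in $\mu$ and has a nondegenerate minimum $0$ at $\mu=1$. By \eqref{nls}, $\Delta\ge0$. For small $\Delta$ we get $\mu=1+O(\sqrt\Delta)$, and $\zeta$ is within $O(\sqrt\Delta)$ of a translate of $\pm Z$. Finally, $\mu Z(\cdot/\mu^2)-Z=O(|\mu-1|)$ in $H^1$.
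\end{proof}

\begin{theorem}\label{th:line}
Let the curve $x$ satisfy {\rm(H1), (H2)}. Then for some $k'$ and $\kappa>0$ the curve $x(\kappa t)$, $t\in\R$, is the projection of an infinite geodesic in $G_{k',3}$ whose control has equal limits as $t\to\pm\infty$.
\end{theorem}
\begin{proof}
Take $N$ from Lemma~\ref{lem:moments}. Let $\theta(t)=t$ and $\dot\theta_j=1-z_j^2/2$. For $M>0$ consider the curve
$$X=(x,\ M\theta,\ Mz_0,M\theta_0,\ \dots,\ Mz_N,M\theta_N)\colon\ \R\to\R^{k'} .$$
It has a constant speed $1/\kappa$, and its velocity has the same limit at both ends. We prove that for large $M$ its lift to $G_{k',3}$ minimizes length on every segment. The constants in $O(\cdot)$ below depend on $x$ and $N$, but not on $M$ or on the segment.

1. Suppose that on some segment there is a shorter horizontal curve with the same endpoints. Parametrize it by this segment with constant speed, and continue it by the original curve. In horizontal coordinates we get a curve
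$$\tilde X=(\tilde x,\ M\tilde\theta,\ M\tilde z_0,M\tilde\theta_0,\ \dots,\ M\tilde z_N,M\tilde\theta_N),$$
equal to $X$ outside the segment, with $\int(|\dot{\tilde X}|^2-|\dot X|^2)\,dt<0$. By Lemma~\ref{lem:forms}, an admissible form that is integrable along $X$ has the same integral along $\tilde X$. In particular, $\Phi$, $\Psi$ and $\int z_j^2\,d\theta_j$ are preserved.

Since $\int(\dot{\tilde X}-\dot X)\,dt=0$, we may subtract the limit velocity from both velocities in the last inequality. By \eqref{sol}, we obtain
\begin{equation}\label{gain}
E(\tilde x)-E(x)+M^2\delta<0,
\end{equation}
where
$$\delta=\|\dot{\tilde\theta}-1\|^2+\sum_{j=0}^N\Big(\|\dot{\tilde z}_j\|^2+\|\dot{\tilde\theta}_j-1\|^2-8\Big).$$
All summands of $\delta$ are nonnegative by Lemma~\ref{lem:soliton}. Hence $E(\tilde x)<E(x)$ and $0\le\delta<E(x)/M^2$. So for large $M$ the same lemma gives
$$\tilde z_j=\epsilon_jZ(\cdot-\tau_j)+O(\sqrt\delta)\quad\text{in }H^1,\qquad \epsilon_j=\pm1 .$$
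Shift the time on the whole curve $\tilde X$ so that $\tau_0=0$. This changes neither \eqref{gain} nor the integrals over $\R$.

2. We show that the solitons cannot slide relative to each other. The function $\Gamma(\tau)=\int Z(t)Z(t-\tau)\,dt$ is smooth, even and positive, and for $\tau>0$
$$\Gamma'(\tau)=-\int_0^\infty\dot Z(t)\,\big(Z(\tau+t)-Z(\tau-t)\big)\,dt<0 .$$
Let $1\le j\le N$. The integrals of $z_0z_j\,d\theta$ and $z_0\,dz_j$ are preserved, and $\|\dot{\tilde\theta}-1\|\le\sqrt\delta$. Therefore
$$\epsilon_0\epsilon_j\Gamma(\tau_j)=\Gamma(a_j)+O(\sqrt\delta),\qquad \epsilon_0\epsilon_j\Gamma'(\tau_j)=\Gamma'(a_j)+O(\sqrt\delta).$$
Recall that $a_j\ne0$ and $\delta$ is small. The first relation gives $\epsilon_0\epsilon_j=1$ and $|\tau_j|=|a_j|+O(\sqrt\delta)$. The second then shows that $\tau_j$ and $a_j$ have the same sign. Thus $\tau_j=a_j+O(\sqrt\delta)$, and
\begin{equation}\label{lock}
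\tilde z_j^2-z_j^2=O(\sqrt\delta)\quad\text{in }L^1\text{ and in }L^2 .
\end{equation}

3. The integrals of the forms $z_j^2\,dx_i$ are preserved as well. Hence
$$\int z_j^2\,(\dot{\tilde x}-\dot x)\,dt=\int(z_j^2-\tilde z_j^2)\,\dot{\tilde x}\,dt=O(\sqrt\delta).$$
The estimate follows from \eqref{lock}, because $\dot{\tilde x}$ is the sum of the constant $(e,0)$ and a function whose $L^2$ norm is less than $\sqrt{E(x)}$. By Lemma~\ref{lem:moments}, $E(\tilde x)-E(x)\ge-C\delta$, with $C$ independent of $M$. Now \eqref{gain} gives $(M^2-C)\delta<0$, which is impossible for $M^2\ge C$.
\end{proof}

\section{Optimal trajectories in the case $s=3$}

We can now prove the main result.

\begin{theorem}\label{th:main}
For an arc $c$ in $\R^m$ the following conditions are equivalent:
\begin{enumerate}
\item $c$ is Noetherian,
\item $c$ is the projection of a segment of a normal extremal trajectory in $G_{k,s}$, for some $k$ and $s$,
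\item $c$ is the projection of an optimal trajectory in $G_{k,3}$, for some $k$,
\item $c$ is the projection of a segment of an infinite geodesic in $G_{k,3}$, for some~$k$.
\end{enumerate}
The geodesic in item {\rm4} can be chosen with an asymptotically constant control.
\end{theorem}
\begin{proof}
The implication $4\Rightarrow3$ is trivial, and $3\Rightarrow2$ is Lemma~\ref{lem:normal}. Next, $2\Rightarrow1$ holds because the normal vertical subsystem, together with $\dot x_i=h_i$, is a polynomial system on $\R^k\times L^*$.

We prove $1\Rightarrow4$. Take $c$, $\ell$, $w$ and the conservative field $B$ from Lemma~\ref{lem:arc}. By Th.~\ref{th:line}, it suffices to find a curve satisfying (H1), (H2) with a segment that projects to $c$.

First we define $A$ and $F$. By Lemma~\ref{lem:sos}, $|B(w)|^2\preceq C|w|^4$. Fix $\beta\in(0,1)$ with $4C\beta^2\le1$. For $\xi=(\xi_0,\eta)\in\R\times\R^d$ put
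$$A(\xi)=\big(0,\ B(\eta)/\beta\big),\qquad \chi(\xi)=|\eta|^2-\beta^2|\xi|^2 .$$
Since $|\eta|^4=(\chi+\beta^2|\xi|^2)^2\preceq2\chi^2+2\beta^4|\xi|^4$, we have
$$|A|^2\preceq K\chi^2+\tfrac12|\xi|^4,\qquad K=2C/\beta^2 .$$
Put $Q(\xi)=(|\xi|^2+|\ell\eta/\beta|^2)/(2b)$. By Lemma~\ref{lem:sos}, $Q^2\preceq\frac12|\xi|^4$ for large $b>0$. So there is a map $\widetilde F$ whose components are quadratic forms, such that
$$|\widetilde F|^2=|\xi|^4+K\chi^2-|A|^2-Q^2 .$$
Define $F=(\ell\eta/\beta,\ b-Q,\ \widetilde F)$. Then
$$W=|F|^2+|A|^2=b^2-|\xi|^2+|\xi|^4+K\chi^2 .$$
In particular, $|F|^2=b^2-|\xi|^2+O(|\xi|^4)$, so (H1) holds.

Write $\rho=|\xi|$. Since $\langle A(\xi),\xi\rangle=0$, the radial part of $\dot\xi-A$ is $(\dot\rho/\rho)\xi$. So for $\xi\ne0$ formula \eqref{mane} becomes
\begin{equation}\label{split}
\mathcal L=|\dot y-F|^2+\Big|\dot\xi-A-\frac{\dot\rho}{\rho}\,\xi\Big|^2-K\chi^2+\big(\dot\rho^2+\rho^2-\rho^4\big)-b^2 .
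\end{equation}
Now put
$$\sigma(t)=\int_0^t\sech\tau\,d\tau,\qquad \xi(t)=\sech t\cdot\Big(\sqrt{1-\beta^2},\ \beta\,w(\sigma(t))\Big),\qquad \dot y=F(\xi).$$
Along this curve $\rho=\sech t$, $\chi=0$, and
$$\dot\eta=\frac{\dot\rho}{\rho}\,\eta+\beta\rho^2B(w)=\frac{\dot\rho}{\rho}\,\eta+\frac{B(\eta)}{\beta} .$$
So the first three terms of \eqref{split} are multiples of squares of vanishing quantities. The Euler--Lagrange equation of the fourth term is $\ddot\rho=\rho-2\rho^3$, and $\sech t$ solves it. Thus $x=(y,\xi)$ solves the Euler--Lagrange equation of $\mathcal L$. Both $\xi$ and $\dot\xi$ decay exponentially, so (H2) holds.

Finally, the first $m$ components of $\dot y$ equal $\dot\sigma\,\ell w(\sigma)$. The function $\sigma$ maps $\R$ diffeomorphically onto $(-\pi/2,\pi/2)\supset[-1,1]$. For a suitable $y(0)$ we get $(y_1,\dots,y_m)=c(\sigma(t))$ on the segment $|\sigma(t)|\le1$.
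\end{proof}

\begin{corollary}
Every $C^r$ map $[0,1]\to\R^m$, $0\le r<\infty$, is a $C^r$ limit of suitably parametrized projections of segments of infinite geodesics in the groups $G_{k,3}$, with varying $k$. Every smooth knot type in $\R^3$ is represented by such a projection.
\end{corollary}
\begin{proof}
Arcs given by algebraic or trigonometric polynomials are Noetherian. Use the Weierstrass theorem and Th.~\ref{th:main}.
\end{proof}

\begin{example}
The following arcs are exact projections of segments of infinite geodesics of step $3$: a circle traversed any given finite number of times, the graph of $e^t$ over a segment, and any finite piece of a trajectory of the Lorenz system.
\end{example}

\section{General free-nilpotent Lie groups}

Step 3 is the least step for which these results can hold. For $s\le2$ the matrix $(h_{ij})$ is constant, so normal controls are quasiperiodic, and Ths.~\ref{th:flow} and~\ref{th:dense} fail. For $s\le2$ the arcs in item 4 of Th.~\ref{th:main} would be only straight segments and points \cite{hld,hak}.

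In the case $s\ge4$ the group $G_{k,3}$ is a quotient of $G_{k,s}$. Normal extremals and optimal trajectories lift with the same controls. So Ths.~\ref{th:flow} and~\ref{th:dense} hold for every $s\ge3$. So does Th.~\ref{th:main}, provided that items 3 and 4 are restricted to normal trajectories. This restriction is needed for large $s$: the group $G_{2,s}$ then contains optimal trajectories of class $C^1$ but not $C^2$ \cite{holder}, while a regular Noetherian arc is analytic in its arc length.

Our results concern the Euclidean ball and large ranks. The number $N$ in Lemma~\ref{lem:moments} comes from a compactness argument, so we have no estimate of the rank in Th.~\ref{th:main}. We do not describe the optimal controls of an individual small group such as $G_{3,3}$ or $G_{2,4}$. Two natural questions remain: what is the least rank in Th.~\ref{th:dense}, and which of these results persist for other strictly convex control sets?

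\end{document}
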